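# The Asymptotic Price of Max-Min Fairness with Many Random Resources per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the welfare lost to max-min fairness when $K$ indivisible resources are divided among $N$ agents with i.i.d. additive utilities. We assume a bounded density, a smooth upper tail of extreme-value index in $[-1,1/2)$, and $K\gg N\ln N$. If $N\nmid K$, we also assume $K\gg NB$, where $B$ measures the size of a winning utility relative to its spread. The loss is then asymptotic to the value of an explicit closest-vector problem. For fixed $N$ it has a scaled chi-square limit. For growing $N$ and nonpositive index, it is the loss for divisible resources plus a Gaussian quantization error that depends on $K\bmod N$. For unit exponential utilities with $N\to\infty$ and $N\mid K$, the loss per agent tends to $\pi^2/(\pi^2-6)$ if $N\ln N\ll K\ll N\ln^2N$, and to $1/2$ if $K\gg N\ln^2N$. Every $\alpha$-fair rule with fixed $0<\alpha<\infty$ loses $1/2$ in both ranges.

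## I. Introduction

A fair allocation rule gives up some total utility to protect its worst-served users. The $\alpha$-fair rules [1] trace this exchange from the utilitarian objective ($\alpha=0$), through Nash welfare ($\alpha=1$), to max-min fairness ($\alpha=\infty$). With indivisible resources, max-min allocation is the Santa Claus problem [2]. Approximating it within a factor better than $1/2$ is NP-hard, and rounding its linear relaxation may cost each agent a whole resource [3].

The relative welfare loss is called the price of fairness. In the worst case it tends to one as the number of agents grows [4], [5]. Glazner and Leshem [6] proved that it tends to zero for i.i.d. utilities in two regimes. In the first, $K/N$ is a fixed integer and the utilities are bounded or of Weibull type. In the second, $N$ is fixed and the variance is finite; there their estimate bounds the absolute loss by $O_P(\sqrt K)$. They do not determine the order of the loss, and they leave second-order asymptotics open.

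Two other lines of work are close to ours. Manurangsi and Suksompong [7], [8] showed that divisibility of $K$ by $N$ affects the existence of envy-free allocations up to $K\asymp N\ln N/\ln\ln N$. Wu [9] found a remainder effect for envy-free subsidies when $K/N$ is bounded. In random integer programming, Dyer and Frieze [10] bounded the integrality gap of generalized assignment by $O(\ln^2K/K)$ for a fixed number of machines. Borst, Dadush and Mikulincer [11] proved related bounds for dense programs with few constraints. These results do not answer the following question: how much welfare does max-min fairness cost, and how much of that cost is due to indivisibility?

**Novelty and contributions:** We answer this question, including the leading constant, for smooth tails (Definition 1) and $K\gg N\ln N$. When $N\nmid K$ we also need $K\gg NB$, with $B$ as in Definition 2. This second condition is automatic for the usual fading laws and for lognormal and Pareto utilities. Theorem 1 reduces the loss of every max-min allocation to an integer least-squares problem that can be solved by sorting. For fixed $N$, the loss stays bounded and has a scaled chi-square limit (Theorem 2).

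For growing $N$ and nonpositive tail index, Theorem 3 exhibits a transition at $K\asymp NB^2$. Put $L=K/N$, with fractional part $\{L\}$. As $N\to\infty$, the total losses for two basic distributions are as follows.

| Utilities | Range | Asymptotic welfare loss |
|---|---|---|
| Exponential, mean 1 | $N\ln N\ll K\ll N\ln^2N$ | $\dfrac{N}{\pi^2-6}\left(\pi^2+3\{L\}(1-\{L\})\dfrac{\ln^2N}{L}\right)$ |
| Exponential, mean 1 | $K\gg N\ln^2N$ | $N/2$ |
| Uniform on $[0,1]$ | $N\ln N\ll K\ll N^3$, with $K\gg N^2$ if $N\nmid K$ | $1+\{L\}(1-\{L\})\dfrac{N^2}{2L}$ |
| Uniform on $[0,1]$ | $K\gg N^3$ | $1/2$ |

With divisible resources, the losses are $N/2$ and $1/2$ throughout. The linear relaxation can therefore underestimate the price of fairness by an unbounded factor, and for uniform utilities indivisibility matters up to $K\asymp N^3$. In the same regimes, every fixed finite $\alpha>0$ pays only the divisible price (Theorem 4).

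The proof gives matching quadratic bounds on the cost of changing each agent's number of resources and total utility simultaneously. Second-order expansions of sample-average programs are classical in fixed dimension [12], and our divisible case with fixed $N$ is of that kind. Repairing a rounded solution with variables of small reduced cost is an idea used in [10], [11]. Here the dimension is $2N$ and each agent may hold barely more than $\ln N$ resources, so integrality contributes at leading order.

Section II sets up the model, and Section III proves the general reduction. Sections IV and V evaluate it for fixed and growing $N$. Section VI treats $\alpha$-fairness, and Section VII concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

There are $N\ge2$ agents and $K$ resources, and $L=K/N$ need not be an integer. The utilities $U_{ij}\ge0$ are i.i.d. with a fixed distribution function $F$. Under an allocation $g$, agent $i$ receives $n_i$ resources of total utility $t_i$. Put $Y_j=\max_iU_{ij}$ and
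$$
M=\max_g\min_it_i,\qquad S=\sum_jY_j,\qquad \Lambda(g)=S-\sum_it_i,\qquad \Delta=S-NM .
$$
A max-min allocation $g$ has price of fairness $\Lambda(g)/S$, and $\Lambda(g)\le\Delta$. Let $M^{\rm div}$ be the max-min value when resources may be split.

The *opportunistic allocation* gives resource $j$ to the agent $I_j$ who values it most. We denote its counts and utilities by $n_i^0$ and $t_i^0$. By symmetry, $I_j$ is uniform and independent of $Y_j$.

Limits are taken as $K\to\infty$ with $N=N(K)$. We write $A\simeq A'$ if $A/A'\to1$ in probability, and "w.h.p." for "with probability tending to one". By passing to subsequences, we always assume that $N$ is fixed or tends to infinity. Positive constants $c,C$ depend only on $F$, and on $N$ when it is fixed.

### A. Smooth Tails and the Tie Measure

Let $Q(t)=F^{-1}(1-1/t)$ and $a_N=NQ'(N)$.

**Definition 1 (Smooth tail).** $F$ has a *smooth tail of index* $\gamma\in[-1,1/2)$ if:

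1. $F$ has a bounded density $f$ that is positive and continuous on an open interval and zero elsewhere;
2. $Q'(t)=t^{\gamma-1}\ell(t)$, where $\ell(t/u)/\ell(t)\to1$ as $t\to\infty$, uniformly for $1\le u\le\ln t$;
3. when $\gamma=-1$, the function $\ell$ is bounded at infinity.

The index is $-1$ for the uniform law and $0$ for the lognormal law. A Pareto law with tail exponent $\alpha>2$ has index $1/\alpha$. The admissible Weibull-type laws of [6] with positive coefficient have index $0$ whenever condition 1 holds, because their $\ell(t)$ is a regularly varying function of $\ln t$. They include the exponential, Rayleigh, Rice and Nakagami laws.

A resource is cheap to reassign when its two best utilities are nearly equal. The next definition describes such resources.

**Definition 2 (Tie measure).** Let
$$
\nu(dy)=N^2f(y)^2F(y)^{N-2}\,dy .
$$
Write $w$ for its total mass, and $m$ and $s^2$ for the mean and variance of $\nu/w$. Put $B=m/s$ and $\omega=ws$. Finally, let $B^*=0$ if $N\mid K$, and $B^*=\sqrt{1+B^2}$ otherwise.

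Our growth condition is
$$
L/\ln N\to\infty,\qquad B^*/L\to0. \tag{1}
$$
For uniform utilities $B\sim N$. For the other examples above $B=O(\ln N)$, so the first part of (1) implies the second.

Set $X_j=(Y_j-m)/s$ and $z_j=(1,X_j)$. We drop the subscript for a generic resource.

**Lemma 1.** *Let $F$ have a smooth tail. Then $\omega$ has a positive finite limit, $\mathbb E zz^{\mathsf T}$ has a positive definite limit $\Sigma$, and $\mathbb E|X|^p+\mathbb Ee^{-cX}\le C$ for some $p>2$. If $N\to\infty$, then $wa_N\to G:=\Gamma(2+\gamma)$, and the following hold.*

*(a) If $\gamma\le0$, then $B\to\infty$ and $\mathbb EX^2\to\sigma^2$, where*
$$
\sigma^2=\frac{G^2\Gamma(1-2\gamma)-2G\,\Gamma(1-\gamma)+1}{G\,\Gamma(2-\gamma)-1}\quad(\gamma<0),\qquad
\sigma^2=\frac{\pi^2+6}{\pi^2-6}\quad(\gamma=0).
$$

*(b) If $\gamma>0$, then $B$ is bounded and $\mathbb EY^2/(m^2+s^2)\to G\,\Gamma(1-2\gamma)/\Gamma(2-\gamma)$.*

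*Proof.* See Appendix A. ∎

## III. Any Number of Agents: A Closest-Vector Problem

Define
$$
\Delta^*=\frac1{2Lw}\min_{\substack{n\in\mathbb Z^N\\ \sum_in_i=K}}\ \sum_i\left[(n_i-n_i^0)^2+\frac{\big(S/N-t_i^0-m(n_i-n_i^0)\big)^2}{s^2}\right].
$$
The minimum over real vectors $n$ is
$$
\Delta^0=\frac{\sum_i(t_i^0-S/N)^2}{2Lw(m^2+s^2)} .
$$

**Theorem 1.** *Let $F$ have a smooth tail.*

*(a) Under (1), $\Delta\simeq\Delta^*$, and $\Lambda(g)\simeq\Delta^*$ uniformly over all max-min allocations $g$.*

*(b) Under (1), a polynomial-time algorithm that knows $F$ finds an allocation with minimum utility $M-o_P(\Delta/N)$.*

*(c) If $L/\ln N\to\infty$, then $S-NM^{\rm div}\simeq\Delta^0$.*

For the rest of this section, $F$ has a smooth tail and $L/\ln N\to\infty$. We measure utilities in units of $s$, so that $Y_j=B+X_j$ and $w$ becomes $\omega$.

A vector $\delta\in(\mathbb R^2)^N$ has blocks $\delta_i=(\delta_i',\delta_i'')$. The Euclidean norms of a block and of the whole vector are $|\delta_i|$ and $\|\delta\|$. Put
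$$
\xi_i=\sum_j\Big(\mathbf 1\{I_j=i\}-\frac1N\Big)z_j,\qquad b=(1,-B),\qquad
\mathcal K=\Big\{k\in(\mathbb Z-L)^N:\sum_ik_i=0\Big\},
$$
and write $kb=(k_ib)_i$. Then $n_i^0=L+\xi_i'$ and $t_i^0=S/N+B\xi_i'+\xi_i''$. With the unit vector $b^\perp=(B,1)/|b|$, it follows that
$$
\Delta^*=\frac{d(\xi)^2}{2L\omega},\qquad d(\xi):=\min_{k\in\mathcal K}\|kb-\xi\|,\qquad
\Delta^0=\frac{\sum_i\langle\xi_i,b^\perp\rangle^2}{2L\omega}. \tag{2}
$$

Moving resource $j$ from $I_j$ to $i$ costs $r_{ij}=Y_j-U_{ij}$. Let $v_{ij}$ have block $z_j$ at $i$, block $-z_j$ at $I_j$, and zeros elsewhere, with $v_{ij}=0$ if $i=I_j$. For an allocation giving a fraction $x_{ij}$ of resource $j$ to agent $i$, put
$$
D=\sum_{i,j}x_{ij}v_{ij},\qquad \lambda_i=\sum_jx_{ij}r_{ij},\qquad k_i=n_i-L=\xi_i'+D_i'.
$$
Then $\Lambda=\sum_i\lambda_i$ and
$$
t_i=t_i^0+BD_i'+D_i''-\lambda_i=S/N+Bk_i+\xi_i''+D_i''-\lambda_i. \tag{3}
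$$

The first two lemmas describe $\xi$ and the minimization in (2).

**Lemma 2.** *(a) $\mathbb E|\xi_i|^p\le CL^{p/2}$.*

*(b) Let $\varepsilon=(\ln N/L)^{c_0}$ with fixed $0<c_0<1/2$. W.h.p., $|\xi_i'|\le\varepsilon L$ and $\xi_i''\ge-\varepsilon L$ for all $i$.*

*(c) For fixed $N$, $\xi/\sqrt L$ converges in law to a centered Gaussian vector with covariance blocks $(\mathbf 1\{i=l\}-1/N)\Sigma$. If $N\to\infty$, the empirical law of the $\xi_i/\sqrt L$ converges in probability to $\mathcal N(0,\Sigma)$ in the quadratic Wasserstein distance.*

*Proof.* See Appendix B. ∎

Let $h_T(u)=\max_{|v|\le T}(uv-v^2/2)$. This convex function equals $u^2/2$ for $|u|\le T$.

**Lemma 3.** *Suppose $\max_i|\hat\xi_i|\le T_0$. Some minimizer $k\in\mathcal K$ of $\|kb-\hat\xi\|$, computable by sorting, satisfies $\max_i|k_ib-\hat\xi_i|\le5T_0+B^*$. If $T\ge7T_0+2B^*$, then*
$$
\min_{k\in\mathcal K}\sum_ih_T(|k_ib-\hat\xi_i|)=\tfrac12d(\hat\xi)^2 .
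$$
*The same holds, with $B^*=0$, when $\mathcal K$ is replaced by the set of all real vectors with sum zero.*

*Proof.* See Appendix C. ∎

The next two lemmas say that a displacement $\delta$ costs about $\|\delta\|^2/(2L\omega)$. In each, $\epsilon\ge0$ is a single random variable that tends to zero in probability.

**Lemma 4 (Lower bound on the cost).** *Let $\kappa\to0$ and $\kappa(\ln N)^\gamma\to0$. For every fractional allocation and every $\theta\in(\mathbb R^2)^N$ with $\max_i|\theta_i|\le\kappa$,*
$$
\Lambda\ge\langle\theta,D\rangle-(1+\epsilon)\frac{L\omega}2\|\theta\|^2-\epsilon N .
$$

*Proof.* See Appendix D. ∎

**Lemma 5 (Construction).** *Let $\varepsilon_K\to0$ be deterministic. W.h.p., for every $\delta$ with $\sum_i\delta_i=0$ and $\max_i|\delta_i|\le\varepsilon_KL$, there is a fractional allocation with*
$$
t_i\ge t_i^0+B\delta_i'+\delta_i''-(1+\epsilon)\frac{\|\delta\|^2}{2NL\omega}-\epsilon\qquad\text{for all }i .
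$$
*It is integral if all $\delta_i'$ are integers. It is computed by one linear program and two maximum flows.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* By (2) and Lemma 2(c), $N=O_P(\Delta^0)$. Since $\Delta^0\le\Delta^*$, errors of size $o_P(N)$ are negligible. Since $d$ is 1-Lipschitz,
$$
\|\hat\xi-\xi\|^2=o_P(NL)\quad\Longrightarrow\quad d(\hat\xi)\simeq d(\xi). \tag{4}
$$

*Upper bound.* We let exceptionally rich agents keep their excess. Take $\varepsilon$ as in Lemma 2(b), put $e_i=(\xi_i''-\varepsilon L)_+$, and let $\bar e$ be the average of the $e_i$. If $c_0$ is small enough, Lemma 2(a) gives
$$
\mathbb Ee_i\le CL^{p/2}(\varepsilon L)^{1-p}=o(1),\qquad
\mathbb Ee_i^2\le CL^{p/2}(\varepsilon L)^{2-p}=o(L).
$$
The vector $\hat\xi_i=\xi_i-(0,e_i-\bar e)$ therefore satisfies the hypothesis of (4). Its blocks sum to zero and w.h.p. have norm at most $3\varepsilon L$.

Choose $k$ by Lemma 3 and put $\delta=kb-\hat\xi$. Then $\sum_i\delta_i=0$, every $\delta_i'$ is an integer, and $\max_i|\delta_i|\le15\varepsilon L+B^*=o(L)$. Moreover,
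$$
t_i^0+B\delta_i'+\delta_i''=S/N+e_i-\bar e\ge S/N-\bar e .
$$
Lemma 5 now constructs an allocation with
$$
\Delta\le S-N\min_it_i\le(1+o_P(1))\Delta^*. \tag{5}
$$

*Lower bound.* Put
$$
\kappa=L^{-\max(\gamma,1/4)}+\frac{10B^*}{L\omega},\qquad T_0=\frac{\kappa L\omega}{10},\qquad \hat\xi_i=\xi_i\mathbf 1\{|\xi_i|\le T_0\}.
$$
Lemma 4 applies to this $\kappa$, because $B$ is bounded when $\gamma>0$. Also $T_0\ge B^*$ and $T_0/\sqrt L\to\infty$. Lemma 2(a) gives $\|\xi-\hat\xi\|^2=o_P(NL)$, and hence
$$
\kappa\sum_i|\xi_i-\hat\xi_i|\le\frac\kappa{T_0}\|\xi-\hat\xi\|^2=o_P(N).
$$

Let $g$ be any max-min allocation, with associated vectors $k\in\mathcal K$ and $D$. By (3),
$$
k_ib-\xi_i-D_i=(0,\ S/N-t_i-\lambda_i).
$$
These second coordinates sum to zero, and each is at most $\Delta/N$. Their absolute values thus sum to at most $2\Delta$. Replacing $D$ by $kb-\hat\xi$ in Lemma 4 therefore costs at most $2\kappa\Delta+o_P(N)$. Maximizing over each $\theta_i$ gives
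$$
\Lambda(g)\ge\frac{\sum_ih_T(|k_ib-\hat\xi_i|)}{(1+\epsilon)L\omega}-2\kappa\Delta-o_P(N),\qquad T=(1+\epsilon)\kappa L\omega\ge10T_0 .
$$
By Lemma 3, (4) and (5), the right side is at least $(1-o_P(1))\Delta^*$, uniformly in $g$. Together with $\Lambda(g)\le\Delta$ and (5), this proves (a) and (b).

For (c), repeat both arguments with fractional allocations, real $k$ and $B^*=0$. The minimum in (2) then equals $\Delta^0$. ∎

## IV. Fixed-Agent Model: A Chi-Square Law

**Theorem 2.** *Let $F$ have a smooth tail, let $N$ be fixed, and let $K\to\infty$. Then $\Delta$, and $\Lambda(g)$ for any choice of max-min allocation $g$, converge in law to*
$$
\frac{\mathbb EY^2}{2\int y^2\,\nu(dy)}\,\chi^2_{N-1}.
$$

*Proof.* Rounding each coordinate of the real minimizer up or down, with the sum preserved, gives $0\le\Delta^*-\Delta^0\le N(1+B^2)/(2Lw)\to0$. By Lemma 2(c), $\sum_i(t_i^0-S/N)^2/(L\,\mathbb EY^2)$ converges in law to $\chi^2_{N-1}$. Since $w(m^2+s^2)=\int y^2d\nu$, the claim follows from Theorem 1. ∎

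The price of fairness is thus of exact order $1/K$ in probability. For uniform utilities, the limiting loss is $\frac{N+1}{2N(N+2)}\chi^2_{N-1}$.

## V. Joint Growth Model: The Price of Indivisibility

Let $\beta=\sqrt{(1+B^2)/L}$, and let $Z$ be standard Gaussian. For $\gamma\le0$ define
$$
q=\inf\big\{\mathbb E(\beta\mathsf k-\sigma Z)^2:\ \mathsf k\in\mathbb Z-L,\ \mathbb E\mathsf k=0\big\},
$$
where the random variable $\mathsf k$ may be coupled to $Z$ in any way. This is the least distortion of a mean-zero quantization of $\sigma Z$ on the lattice $\beta(\mathbb Z-L)$.

**Theorem 3.** *Let $F$ have a smooth tail, let $N\to\infty$, and assume (1). If $\gamma\le0$, then every max-min allocation $g$ satisfies*
$$
\Lambda(g)\simeq\Delta\simeq\frac{Na_N}{2\Gamma(2+\gamma)}\,(1+q),\qquad\text{while}\qquad S-NM^{\rm div}\simeq\frac{Na_N}{2\Gamma(2+\gamma)} .
$$
*If $\gamma>0$, all three losses are asymptotic to $Na_N\Gamma(1-2\gamma)/(2\Gamma(2-\gamma))$.*

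We first describe the two sides of the transition.

**Corollary 1.** *Under the assumptions of Theorem 3, let $\gamma\le0$. If $K\gg NB^2$, then $q\to0$. If $K\ll NB^2$, then*
$$
1+q\sim1+\sigma^2+\{L\}(1-\{L\})\frac{B^2}L .
$$

*Proof.* Unbiased random rounding of $\sigma Z/\beta$ gives $q\le\beta^2$, which proves the first claim.

Now let $\beta\to\infty$. The least second moment of an admissible $\mathsf k$ is $\{L\}(1-\{L\})$, attained on the lattice points adjacent to zero. It therefore suffices to show that $\mathbb E[\beta\mathsf kZ]=o(1+\beta^2\mathbb E\mathsf k^2)$ along every sequence of admissible variables.

If $\beta^2\mathbb E\mathsf k^2\to\infty$, this follows from the Cauchy–Schwarz inequality. If $\beta^2\mathbb E\mathsf k^2$ stays bounded, then w.h.p. $\mathsf k$ equals the unique lattice point $k_0\in(-1/2,1/2)$, and $\beta k_0$ is bounded. In that case
$$
|\mathbb E[\beta\mathsf kZ]|=|\mathbb E[\beta(\mathsf k-k_0)Z]|\le C\big(\mathbb E[Z^2\mathbf 1\{\mathsf k\ne k_0\}]\big)^{1/2}\to0 .
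$$
Every sequence has a subsequence of one of these two kinds. ∎

*Proof of Theorem 3.* Put $W_i=\langle\xi_i,b\rangle/(|b|\sqrt L)$. Decomposing (2) along $b$ and $b^\perp$, and using Lemma 2(c), we obtain in the original units
$$
\Delta^*=\Delta^0+\frac1{2w}\min_{k\in\mathcal K}\sum_i(\beta k_i-W_i)^2,\qquad
\Delta^0\simeq\frac N{2w}\cdot\frac{\mathbb EY^2}{m^2+s^2}. \tag{6}
$$
If $\gamma>0$, rounding shows that the minimum is at most $N\beta^2=o(N)$. Theorem 1 and Lemma 1(b) finish this case.

Let $\gamma\le0$. Since $B\to\infty$, we have $\mathbb EY^2/(m^2+s^2)\to1$ and $b/|b|\to(0,-1)$. The empirical law $\mu_N$ of the $W_i$ therefore converges in probability to $\mathcal N(0,\sigma^2)$ in the quadratic Wasserstein distance.

Let $\mathcal P$ be the set of mean-zero laws on $\beta(\mathbb Z-L)$. We claim that
$$
\frac1N\min_{k\in\mathcal K}\sum_i(\beta k_i-W_i)^2=\operatorname{dist}(\mu_N,\mathcal P)^2. \tag{7}
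$$
Each $k\in\mathcal K$ defines a coupling, which gives "$\ge$".

Conversely, couple an admissible $\mathsf k$ with a uniform index $i$, and put $x_i=\mathbb E[\mathsf k\mid i]$. Then $\sum_ix_i=0$. Let $\psi_i$ be the convex piecewise linear function that agrees with $(\beta x-W_i)^2$ on $\mathbb Z-L$. By Jensen's inequality, the coupling costs at least $N^{-1}\sum_i\psi_i(x_i)$. If $x\notin\mathcal K$, at least two coordinates are off the lattice. The objective is linear when these two move in opposite directions, so one of them can be brought to the lattice without increasing it. Repeating this step proves (7).

Finally, $q=\operatorname{dist}(\mathcal N(0,\sigma^2),\mathcal P)^2$. By the triangle inequality, (7) equals $(\sqrt q+o_P(1))^2$. Substitute this in (6), and apply Theorem 1 and Lemma 1. ∎

**Closed forms.** Under Rayleigh fading, the signal-to-noise ratio is exponential. With unit mean we have $a_N=1$, and $\nu/w$ is the law of the second largest of $N$ samples. Hence $m=\sum_{l=2}^N1/l$ and $s^2=\sum_{l=2}^N1/l^2$, so $B^2\sim6\ln^2N/(\pi^2-6)$. For uniform utilities, $a_N=1/N$, $B\sim N$ and $\sigma^2=1$. Corollary 1 now gives the table in Section I.

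**Neither part of (1) can be dropped.** Take uniform utilities and $N\to\infty$.

Suppose first that $N\mid K$ and $L\le\frac12\ln N$. W.h.p. some resource has $Y_j\le1-\frac{3\ln N}{4N}$. In any allocation, either its holder has exactly $L$ resources or some agent has fewer than $L$. So $M\le L-\frac{3\ln N}{4N}$. Since $S\ge K-L-o_P(1)$, we get $\Delta\ge\frac14\ln N-o_P(1)$, whereas the formula would give $1$.

Suppose next that $\{L\}=1/2$ and $\ln N\ll L\ll N$. Ignoring $N/2$ resources and applying Theorem 3 to the rest gives $\Delta\le N/2+O_P(1)$. The formula would give $N^2/(8L)\gg N$.

## VI. Comparison with $\alpha$-Fairness

An $\alpha$-fair allocation maximizes $\sum_iu_\alpha(t_i)$, where $u_\alpha(v)=(v^{1-\alpha}-1)/(1-\alpha)$ and $u_1=\ln$.

**Theorem 4.** *Let $F$ have a smooth tail with $\gamma\le0$, let $N\to\infty$, and assume (1). For fixed $0<\alpha<\infty$, every $\alpha$-fair allocation $g$ of the indivisible resources satisfies*
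$$
\Lambda(g)\simeq\frac{Na_N}{2\Gamma(2+\gamma)} .
$$

Max-min fairness therefore costs $1+q$ times as much as Nash welfare. For exponential utilities with $N\mid K$ and $\ln N\ll L\ll\ln^2N$, this factor tends to $2\pi^2/(\pi^2-6)\approx5.10$.

*Proof.* We use units of $s$, so the claim is $\Lambda(g)\simeq N/(2\omega)$. Let $\tau=S/N\simeq LB$ and $\psi(v)=v-1-u_\alpha(v)$. An $\alpha$-fair allocation minimizes
$$
J(t)=-\tau\sum_iu_\alpha(t_i/\tau)=S-\sum_it_i+\tau\sum_i\psi(t_i/\tau),
$$
which decreases in each $t_i$. With constants depending on $\alpha$, we have $\psi(v)\ge c\min(|v-1|,|v-1|^2)$ for all $v\ge0$, and $\psi(v)\le C(v-1)^2$ for $v\ge1/2$.

Choose $\hat k\in\mathcal K$ with all $|\hat k_i|<1$, and apply Lemma 5 to $\delta_i=(\hat k_i-\xi_i',0)$. This gives an allocation with
$$
t_i\ge\hat t_i:=\tau+B\hat k_i+\xi_i''-\Phi/N,\qquad\Phi\simeq N/(2\omega).
$$
By Lemma 2(b), w.h.p. all $\hat t_i\ge\tau/2$. The utilities $t$ of $g$ therefore satisfy
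$$
\Lambda(g)\le J(t)\le J(\hat t)\le\Phi+O_P\Big(\frac{N((B^*)^2+L)}{LB}\Big)=\frac N{2\omega}+o_P(N). \tag{8}
$$

For the reverse bound, we show that $g$ nearly balances the counts. The inequality $|v-1|\le\tau^{-1/2}+C\sqrt\tau\,\psi(v)$ and (8) give $\sum_i|t_i-\tau|=O_P(N\sqrt\tau)$. Next use Lemma 4 with $\kappa=L^{-1/4}$ and $\theta_i=D_i/(|D_i|\sqrt L)$, taking $\theta_i=0$ if $D_i=0$. Together with (8), it gives $\sum_i|D_i|=O_P(N\sqrt L)$. Identity (3) then yields
$$
\sum_i|k_i|=O_P\big(N\sqrt{L/B}\big).
$$
Put $R=\min(B^{1/4},L^{1/8})\to\infty$, and apply Lemma 4 again with
$$
\theta_i=\Big(-\frac{\xi_i'}{L\omega}\mathbf 1\{|\xi_i'|\le R\sqrt L\},\ 0\Big).
$$
Since $D_i'=k_i-\xi_i'$, Lemma 2 gives
$$
\Lambda(g)\ge\frac{\sum_i(\xi_i')^2\mathbf 1\{|\xi_i'|\le R\sqrt L\}}{2L\omega}-O_P\Big(\frac{NR}{\sqrt B}\Big)-o_P(N)=\frac N{2\omega}-o_P(N).\qquad∎
$$

## VII. Conclusion

For smooth tails and under (1), the welfare loss of max-min fairness is asymptotically a scaled squared distance to a lattice. One part is the cost of equalizing divisible resources. The other arises because bundle sizes are integers. For growing $N$ and $\gamma\le0$, the second part contributes at leading order when $K\ll NB^2$, and rules with fixed finite $\alpha$ avoid it.

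We have not determined the loss when $L=O(\ln N)$, when $N\nmid K$ and $L=O(B)$, or when $\gamma\ge1/2$. Section V shows that the present formula can fail in the first two ranges.

## Appendix A: Proof of Lemma 1

We prove Lemma 1 together with the density estimates needed later. For $y=m+sx$ and $r\ge0$, define
$$
\varphi(x,r)=N^2s^2f(y)f(y-sr)F(y)^{N-2},\qquad
\varphi^\circ(x,r)=N^2s^2f(y)f(y-sr)F(y-sr)^{N-2}.
$$
For agents $i\ne l$, the pair $(X_j,r_{lj})$ has density $\varphi/N^2$ on the event $I_j=i$, with $r_{lj}$ in units of $s$. If $l$ must also be the runner-up, the density is $\varphi^\circ/N^2$. With $z=(1,x)$, Definition 2 gives $\int zz^{\mathsf T}\varphi(x,0)\,dx=\omega\mathrm I$.

**Lemma 6.** *(a) For $\kappa$ as in Lemma 4, let $\varphi^+(x)=\sup_{0\le r\le2\kappa|z|}\varphi(x,r)$. Then $\int|z|^3\varphi^+=O(1)$ and $\int zz^{\mathsf T}\varphi^+=\omega\mathrm I+o(1)$.*

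*(b) For $\eta\to0$ and $R\to\infty$, let $\varphi^-(x)=\mathbf 1\{|z|\le R\}\inf_{0\le r\le\eta}\varphi^\circ(x,r)$. Then $\int zz^{\mathsf T}\varphi^-=\omega\mathrm I+o(1)$.*

*(c) For large $K$, $\varphi^\circ\ge c$ on $[0,c]^2$.*

*Proof of Lemmas 1 and 6.* First use $Q(N)$ and $a_N$ in place of $m$ and $s$. We prove two facts in these coordinates.

(i) We have $\sup_{0\le r\le\kappa(1+|x|)}\varphi(x,r)\le C(1+|x|)^{-6}$. The density of $X$ is at most $C(1+x)^{-3-c}$ for $x\ge0$, and at most $Ce^{-c|x|}$ for $x\le0$.

(ii) As $K\to\infty$ and $r\to0$, the functions $\varphi$ and $\varphi^\circ$ have a common limit, and the density of $X$ has a limit. These limits are positive and continuous on an open interval and vanish outside its closure. Convergence is locally uniform away from its endpoints.

Given these facts, dominated convergence shows that $wa_N$, $(m-Q(N))/a_N$ and $s/a_N$ converge, the first and last to positive limits. So (i) and (ii) persist in the coordinates $(m,s)$. There the origin lies inside the interval, since it is the mean of the limiting tie measure. Lemma 6 and the first assertions of Lemma 1 follow.

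*Fixed $N$.* On the support, $x$ is bounded below. If the support is unbounded, then $\gamma\ge0$, $Q(t)\le t^{\gamma+o(1)}$, and $f(Q(t))=1/(t^2Q'(t))=t^{-1-\gamma+o(1)}$. Since $1+\gamma>3\gamma$, in all cases $f(y)\le C(1+y)^{-3-c}$. This proves (i), and continuity of $f$ proves (ii).

*Growing $N$.* Put $t=t_N(x)=N(1-F(y))$ and $f_N(x)=Na_Nf(y)$. Then
$$
\varphi(x,r)=f_N(x)f_N(x-r)(1-t/N)^{N-2},
$$
and $X$ has density $f_N(x)(1-t/N)^{N-1}$. On the support,
$$
f_N(x)=g_N(t),\qquad x=\int_t^1\frac{du}{g_N(u)},\qquad g_N(u):=u^{1+\gamma}\frac{\ell(N)}{\ell(N/u)} .
$$
We use Potter's bounds [13]: for each $\varepsilon>0$ and all large $v,v'$, we have $\ell(v')/\ell(v)\le2\max(v'/v,v/v')^\varepsilon$. When $\gamma=-1$, we also use that $\ell=1/f(Q)$ is bounded above and away from zero at infinity.

Let $x\ge0$, so that $t\le1$. If $\gamma\ge0$, then $1+x\le Ct^{-\gamma-\varepsilon}$ and $f_N(x)\le Ct^{1+\gamma-\varepsilon}$. If $\gamma<0$, both $x$ and $f_N(x)$ are bounded. In either case $f_N(x)\le C(1+x)^{-3-c}$. Since $f_N$ is also bounded on $[-\kappa,0]$, fact (i) holds for $x\ge0$.

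Let $x\le0$, so that $t\ge1$. Then $|x|\le Ct$. Indeed, $g_N\ge c$ on $[1,cN]$, and always $|x|\le Q(N)/a_N=NQ(N)f(Q(N))\le CN$. We claim that
$$
f_N(x-r)\le Ce^{t/6}\qquad\text{for }0\le r\le\kappa(1+|x|). \tag{9}
$$
For $t\ge12\ln N$, this holds because $f_N\le CN^{1+\gamma}\ell(N)\le N^2$.

For $t\le12\ln N$, iterating condition 2 of Definition 1 gives $g_N(u)\sim u^{1+\gamma}$ uniformly on $[1,\ln^3N]$. Moreover,
$$
\int_t^{2t^2}u^{-1-\gamma}du=t^{-\gamma}\int_1^{2t}v^{-1-\gamma}dv .
$$
This is at least $c(1+|x|)$ if $\gamma\le0$. If $\gamma>0$, it is at least $c(\ln N)^{-\gamma}$, while $x$ is bounded. In both cases it is much larger than $\kappa(1+|x|)$. Hence $t_N(x-r)\le2t^2$, which proves (9). Since $(1-t/N)^{N-2}\le e^{-t/2}$, fact (i) follows for $x\le0$.

On $\{1+\gamma x>0\}$, $t_N(x)$ converges locally uniformly to $t=(1+\gamma x)^{-1/\gamma}$, read as $e^{-x}$ when $\gamma=0$. There $\varphi$ and $\varphi^\circ$ tend to $t^{2+2\gamma}e^{-t}$, and the density of $X$ tends to $t^{1+\gamma}e^{-t}$. On $\{1+\gamma x<0\}$ the limits vanish. For $\gamma<0$, the reason is that the upper endpoint $\int_0^1du/g_N(u)$ tends to $1/|\gamma|$. For $\gamma>0$, it is that $t_N(x)\to\infty$ and (9) applies. This proves (ii).

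*Constants.* In the variable $t$, with $x=(t^{-\gamma}-1)/\gamma$, the measure $a_N\nu$ tends to $t^{1+\gamma}e^{-t}dt$, and the law of $Y$ tends to $e^{-t}dt$. Thus $wa_N\to G$.

The first two moments of $t^{-\gamma}$ are $1/G$ and $\Gamma(2-\gamma)/G$ under the normalized first measure. Under the second they are $\Gamma(1-\gamma)$ and $\Gamma(1-2\gamma)$. This gives $\sigma^2$ for $\gamma<0$. For $\gamma=0$, the variable $x=-\ln t$ has variances $\pi^2/6-1$ and $\pi^2/6$ under the two laws, and its means differ by one. This gives $\sigma^2=(\pi^2+6)/(\pi^2-6)$.

For $\gamma\le0$, we have $\liminf Q(N)/a_N\ge\int_1^tu^{-1-\gamma}du$ for every $t$, so $B\to\infty$. For $\gamma>0$, Karamata's theorem [13] gives $Q(N)/a_N\to1/\gamma$. Then $B$ is bounded, $y/a_N\to t^{-\gamma}/\gamma$, and the moments above give (b). ∎

## Appendix B: Proof of Lemma 2

The summands defining $\xi_i$ are independent and centered. Their second and $p$-th absolute moments are at most $C/N$. Rosenthal's inequality gives $\mathbb E|\xi_i|^p\le C(L^{p/2}+L)$, which is (a).

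For (b), Chernoff's bound gives $\mathbb P(|\xi_i'|>\varepsilon L)\le2e^{-c\varepsilon^2L}$. Let $V_i=\sum_jX_j\mathbf 1\{I_j=i\}-L\,\mathbb EX$. By Lemma 1, $\mathbb Ee^{-uX}\le1-u\mathbb EX+Cu^2$ for small $u>0$. Hence $\mathbb Ee^{-uV_i}\le e^{CLu^2}$, and $\mathbb P(V_i<-\varepsilon L/2)\le e^{-c\varepsilon^2L}$.

Since $\varepsilon^2L/\ln N\to\infty$, a union bound covers all agents. Finally, $\xi_i''=V_i-\bar V$, where the average $\bar V$ has mean zero and variance at most $CL$. So $\bar V=o_P(\varepsilon L)$, and (b) follows.

For (c), $\operatorname{Cov}(\xi_i,\xi_l)=L(\mathbf 1\{i=l\}-1/N)\,\mathbb Ezz^{\mathsf T}$. Lyapunov's central limit theorem applies to any fixed number of blocks, which settles fixed $N$.

If $N\to\infty$, any two blocks are asymptotically independent with law $\mathcal N(0,\Sigma)$ after scaling. By exchangeability and Chebyshev's inequality, the empirical law converges weakly in probability. Part (a) with $p>2$ adds convergence of second moments, and hence Wasserstein convergence. ∎

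## Appendix C: Proof of Lemma 3

If $N\mid K$ and $|b|>2T_0$, then $k=0$ minimizes every $|k_ib-\hat\xi_i|$, and both claims follow. In all other cases $|b|\le2T_0+B^*$.

The real minimizer $k^*$ is obtained by centering the numbers $\langle\hat\xi_i,b\rangle/|b|^2$. Hence $|k_i^*b|\le2T_0$. On vectors with sum zero, $\|kb-\hat\xi\|^2$ equals $|b|^2\|k-k^*\|^2$ plus a constant.

A *unit transfer* raises one coordinate by one and lowers another by one. A separable convex function is minimal on $\mathcal K$ at any point where no unit transfer improves it. To see this, write the difference to any other point as a sum of unit transfers that move each coordinate in only one direction. By convexity, the total change is at least the sum of the changes caused by the individual transfers.

Round all $k_i^*$ down to $\mathbb Z-L$, and then raise those with the largest remainders by one until the sum is zero. This is the standard decoding of the lattice $A_{N-1}$; compare [14]. The errors $k_i-k_i^*$ sum to zero and lie in an interval of length one. So no unit transfer improves $k$, and $|k_i-k_i^*|\le1$. Thus $k$ is a minimizer, and
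$$
|k_ib-\hat\xi_i|\le3T_0+|b|\le5T_0+B^* .
$$
After one unit transfer, these norms are at most $3T_0+2|b|\le T$. The objective with $h_T$ therefore agrees with $\frac12\|kb-\hat\xi\|^2$ at $k$ and at all its neighbors. So $k$ minimizes it too.

In the real case, the two convex objectives agree near $k^*$, and the same conclusion holds. ∎

## Appendix D: Proof of Lemma 4

For each resource $j$, let $\mathcal N_j$ be a set of agents determined by column $j$ of the utility matrix. Define
$$
\Psi(\theta)=\sum_j\Psi_j(\theta),\qquad \Psi_j(\theta)=\max_{i\in\mathcal N_j}\big(\langle\theta,v_{ij}\rangle-r_{ij}\big)_+,\qquad
A^2=\mathbb E\sum_j\sum_{i\in\mathcal N_j}\|v_{ij}\|^2,
$$
where an empty maximum is zero.

**Lemma 7.** *For all $\alpha_1,\alpha_2>0$,*
$$
\mathbb E\sup_\theta\frac{|\Psi(\theta)-\mathbb E\Psi(\theta)|}{\alpha_1+\alpha_2\|\theta\|^2}\le\frac{CA}{\sqrt{\alpha_1\alpha_2}} .
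$$

*Proof.* We use the standard symmetrization and comparison argument [15]. Let $Z_j$ and $Z_{ij}$ be independent standard Gaussians. Gaussian symmetrization and $\Psi_j(0)=0$ give
$$
\mathbb E\sup_{\|\theta\|\le R}|\Psi-\mathbb E\Psi|\le C\,\mathbb E\sup_{\|\theta\|\le R}\sum_jZ_j\Psi_j(\theta).
$$
Also $(\Psi_j(\theta)-\Psi_j(\tilde\theta))^2\le\sum_{i\in\mathcal N_j}\langle\theta-\tilde\theta,v_{ij}\rangle^2$. The Sudakov–Fernique inequality states that a centered Gaussian process with larger increment variances has a larger expected supremum. Applied conditionally on the utilities, it bounds the right side by
$$
C\,\mathbb E\sup_{\|\theta\|\le R}\Big\langle\theta,\sum_j\sum_{i\in\mathcal N_j}Z_{ij}v_{ij}\Big\rangle\le CAR .
$$
Take $R_l=2^l\sqrt{\alpha_1/\alpha_2}$ for $l\ge0$. The denominator in the lemma is at least $4^{l-1}\alpha_1$ on the shell $R_{l-1}<\|\theta\|\le R_l$, and at least $\alpha_1$ on the innermost ball. Summing over these regions proves the lemma. ∎

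To prove Lemma 4, take $\mathcal N_j=\{i\ne I_j:r_{ij}\le2\kappa|z_j|\}$. If $\max_i|\theta_i|\le\kappa$, every agent outside $\mathcal N_j$ has $\langle\theta,v_{ij}\rangle\le r_{ij}$. Every fractional allocation therefore satisfies
$$
\langle\theta,D\rangle-\Lambda=\sum_{i,j}x_{ij}\big(\langle\theta,v_{ij}\rangle-r_{ij}\big)\le\Psi(\theta).
$$
Bound each maximum by a sum and integrate over $r$. Since $\sum_{i,l}|\theta_l-\theta_i|^2\le2N\|\theta\|^2$, Lemma 6(a) gives
$$
\mathbb E\Psi(\theta)\le\frac L{2N}\sum_{i,l}\int\langle\theta_l-\theta_i,z\rangle_+^2\,\varphi^+
=\frac L{4N}\sum_{i,l}\int\langle\theta_l-\theta_i,z\rangle^2\varphi^+
\le(1+o(1))\frac{L\omega}2\|\theta\|^2 .
$$
Moreover, $A^2\le4K\kappa\int|z|^3\varphi^+\le CNL\kappa$. Lemma 7 with $\alpha_1=N$ and $\alpha_2=L$ gives, uniformly in $\theta$,
$$
|\Psi(\theta)-\mathbb E\Psi(\theta)|\le O_P(\sqrt\kappa)\,(N+L\|\theta\|^2).
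$$
These three displays prove Lemma 4. ∎

## Appendix E: Proof of Lemma 5

We move resources only to their runners-up. A linear program produces most of the displacement, and two flows correct the remainder. The flows come from the following lemma.

**Lemma 8.** *Let $d\to\infty$ and $d_0=o(d)$ be positive integers. Consider a random directed multigraph on the agents whose arcs, given their number, are independent uniform pairs of distinct agents. Suppose that w.h.p. all in-degrees and out-degrees are at least $d$.*

*Then w.h.p., for every $u\in\mathbb R^N$ with $\sum_iu_i=0$ and $\max_i|u_i|\le d_0$, there is a flow with values in $[0,1]$ and net inflow $u_i$ at each $i$. The total flow on the arcs incident to $i$ is at most $|u_i|+2+\frac3N\sum_l|u_l|$. The flow is integral if $u$ is.*

*Proof.* We first show that w.h.p. the graph and its reverse have the following property:
$$
\text{if }\emptyset\ne A\subseteq Z\text{ and }|Z|\le\min\{(d_0+1)|A|,\,2N/3\},\text{ then at least }d_0|A|\text{ arcs go from }A\text{ to }Z^c. \tag{10}
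$$
Condition on the tails of all arcs, and retain $d$ arcs out of each agent. Put $a=|A|$ and $y=|Z|/N\le2/3$. A given pair $(A,Z)$ violates (10) with probability at most $\binom{da}{d_0a}y^{(d-d_0)a}$. There are at most $(2e/y)^{(d_0+1)a}$ pairs of these sizes. The product is at most
$$
e^{o(da)}(2/3)^{(d-2d_0-1)a}\le e^{-da/3}.
$$
Summing over $a\ge1$ and $|Z|\le(d_0+1)a$ gives $o(1)$. The reversed graph is treated in the same way.

Now let $u_i^\pm$ be the positive and negative parts of $u_i$. Put $P=\sum_iu_i^+$ and $h=1+\lfloor3P/N\rfloor$. Give each agent $i$ a sending copy with supply $u_i^-+h$ and a receiving copy with demand $u_i^++h$. Each arc joins the corresponding copies with capacity one. The two copies of an agent are joined with infinite capacity.

A flow meeting all supplies and demands has the required properties. By the max-flow min-cut theorem, it exists provided that
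$$
e(A,A')+h|W|\ge u^-(A)+u^+(A')-P \tag{11}
$$
for every partition of the agents into sets $A,A',W$. Here $e(A,A')$ counts the arcs from $A$ to $A'$.

The right side of (11) is at most $\min(P,d_0|A|,d_0|A'|)$. By reversal we may assume $|A|\le|A'|$. Inequality (11) is immediate if $|W|\ge N/3$ or $|W|\ge d_0|A|$. Otherwise $|A'|>N/3$, and (10) applied to $Z=A\cup W$ gives $e(A,A')\ge d_0|A|$. Integer data give an integer flow. ∎

We now prove Lemma 5. Set
$$
\zeta=\Big(\varepsilon_K+\frac{\ln N}L\Big)^{1/7},\qquad\eta=\zeta^6,\qquad\kappa=\zeta^{1/4},\qquad R=\zeta^{-1/8}.
$$
View resource $j$ as an arc from $I_j$ to its runner-up, with cost $r_j$ and displacement $v_j$. We use three disjoint sets of arcs:
$$
\mathcal A=\{j:r_j\le\eta,\ |z_j|\le R\},\qquad
\mathcal A_a=\{j:\eta<r_j\le\zeta^2,\ a\zeta\le X_j\le a\zeta+\zeta^2\}\quad(a=0,1).
$$
Since $\eta L/\ln N\to\infty$, Lemma 6 and Chernoff's bound show that w.h.p. every in-degree and out-degree in $\mathcal A_0$ and $\mathcal A_1$ is at least $c\zeta^4L$. Lemma 8 thus applies to both sets with $d_0=\lceil\zeta^{9/2}L\rceil$.

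We also need upper bounds for $\mathcal A$. The runner-up's value $x-r$ carries the factor $F^{N-2}$ in $\varphi^\circ$, and $F$ is increasing. Hence
$$
\varphi^\circ(x,r)\le\sqrt{\varphi(x,0)\varphi(x-r,0)}\le\tfrac12\big(\varphi(x,0)+\varphi(x-r,0)\big).
$$
It follows that $\int_0^\eta\!\int|z|^2\varphi^\circ\,dx\,dr\le C\eta$. By Chernoff's bound, w.h.p. every agent meets at most $C\eta L$ arcs of $\mathcal A$.

*Step 1: the linear program.* Let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to all $2N$ coordinates. Linear programming duality gives
$$
\Phi:=\min_{y\in[0,1]^{\mathcal A}}\Big\{\sum_jr_jy_j+\kappa\Big\|\delta-\sum_jy_jv_j\Big\|_1\Big\}
=\max_{\|\theta\|_\infty\le\kappa}\{\langle\theta,\delta\rangle-\Psi(\theta)\},
$$
where $\Psi(\theta)=\sum_{j\in\mathcal A}(\langle\theta,v_j\rangle-r_j)_+$. The dual objective does not change when a common vector is added to all $\theta_i$. It therefore suffices to bound it when $\sum_i\theta_i=0$ and all $|\theta_l-\theta_i|\le3\kappa$.

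Since $\int_0^\eta(|u|-r)_+dr=h_\eta(u)$,
$$
\mathbb E\Psi(\theta)\ge\frac L{2N}\sum_{i,l}\int h_\eta(\langle\theta_l-\theta_i,z\rangle)\,\varphi^-(x)\,dx. \tag{12}
$$
By Lemma 6(b), $H:=\int zz^{\mathsf T}\varphi^-=\omega\mathrm I+o(1)$. We use (12) in two ways.

First, $h_\eta(u)\ge\eta u^2/(6\kappa R)$ for $|u|\le3\kappa R$. Hence $\mathbb E\Psi(\theta)\ge c\alpha_2\|\theta\|^2$, where $\alpha_2=L\eta/(\kappa R)$. Apply Lemma 7 with $\alpha_1=N$ and $A^2\le CK\eta$. Its bound is $C\sqrt{\kappa R}=o(1)$. So for some $0\le\epsilon_1=o_P(1)$,
$$
\Psi(\theta)\ge(1-\epsilon_1)\mathbb E\Psi(\theta)-\epsilon_1N. \tag{13}
$$

Second, let $\tilde\delta$ have sum zero and blocks of norm at most $2\zeta^7L$, and put $\theta_i^*=H^{-1}\tilde\delta_i/L$. For $|z|\le R$, the number $v=\langle\theta_l^*-\theta_i^*,z\rangle$ satisfies $|v|\le C\zeta^7R\le\eta$. Inserting $h_\eta(u)\ge uv-v^2/2$ in (12) gives
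$$
\mathbb E\Psi(\theta)\ge\langle\theta,\tilde\delta\rangle-\frac1{2L}\sum_i\tilde\delta_i^{\mathsf T}H^{-1}\tilde\delta_i .
$$
Take $\tilde\delta=\delta/(1-\epsilon_1)$ and combine with (13). Uniformly in $\delta$,
$$
\Phi\le(1+o_P(1))\frac{\|\delta\|^2}{2L\omega}+o_P(N). \tag{14}
$$

*Step 2: rounding.* Fixing the optimal value of $\sum_jy_jv_j$ imposes $2N$ linear equations. Hence some optimal $y$ has at most $2N$ fractional coordinates. Move the resources with $y_j=1$, and let $D$ and $\lambda_i$ describe the resulting allocation. Then
$$
\sum_i\lambda_i\le\Phi,\qquad\|\delta-D\|_1\le\Phi/\kappa+CNR .
$$
With $\bar\lambda$ the average of the $\lambda_i$, define the remainder
$$
\rho_i=\delta_i-D_i+(0,\lambda_i-\bar\lambda),\qquad\bar\rho=\frac1N\sum_i|\rho_i| .
$$
Then $\sum_i\rho_i=0$. The bounds above and the degree bound for $\mathcal A$ give
$$
\bar\rho\le\frac{3\Phi}{\kappa N}+CR,\qquad\max_i|\rho_i|\le CR\eta L. \tag{15}
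$$

*Step 3: correction.* Exchanging a resource of $\mathcal A_0$ for one of $\mathcal A_1$ preserves an agent's count and raises its utility by about $\zeta$. The numbers
$$
\frac{\rho_i''}\zeta+\frac{|\rho_i|-\bar\rho}{\sqrt\zeta}
$$
sum to zero; their second term pays in advance for the errors made by the flows. Round each up or down to an integer $u_i^{(1)}$, preserving the sum. Put $u_i^{(0)}=\rho_i'-u_i^{(1)}$. By (15), for $a=0,1$,
$$
|u_i^{(a)}|\le C(|\rho_i|+\bar\rho+1)/\zeta\le C\zeta^{39/8}L\le d_0 .
$$
Use Lemma 8 to realize $u^{(a)}$ on $\mathcal A_a$. Both flows are integral when all $\delta_i'$ are integers.

A resource in $\mathcal A_a$ is worth $B+a\zeta$, up to an error of $\zeta^2$, to both its sender and its recipient. The total flow at agent $i$ is at most $C(|\rho_i|+\bar\rho+1)/\zeta$. For small $\zeta$, the agent's gain in this step is therefore at least
$$
B\rho_i'+\zeta u_i^{(1)}-C\zeta(|\rho_i|+\bar\rho+1)\ \ge\ B\rho_i'+\rho_i''-2\sqrt\zeta\,(\bar\rho+1).
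$$
Adding this to the utility after Step 2, which is given by (3), we obtain
$$
t_i\ge t_i^0+B\delta_i'+\delta_i''-\bar\lambda-2\sqrt\zeta\,(\bar\rho+1).
$$
By (15), the two subtracted terms total at most $(1+C\zeta^{1/4})\Phi/N+C\zeta^{3/8}$. Inequality (14) completes the proof. ∎
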